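# A Short Proof of the Regret Bound for Robust Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Vial, Shakkottai, and Srikant showed that $n$ honest agents can profit from sharing advice about a $K$-armed bandit even when $m$ malicious agents give arbitrary advice, provided that bad advisers are temporarily blocked. Their proof separates three time regimes and two kinds of arms, and it imports a best-arm identification estimate from earlier work. We give a short, self-contained proof for the same algorithm. The main step ranks the suboptimal arms by the time of their last pull. Blocking forces a geometrically decaying bound on the logarithms of these times, which controls regret on each sample path at all horizons at once. This yields the original theorem, including its explicit additive constant, with a smaller leading term and under a weaker condition on the exploration parameter.

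## 1 Introduction

In a collaborative multi-armed bandit (MAB), agents divide the work of exploration. Each one plays a few arms and occasionally asks another agent which arm looks best [3, 7]. Vial, Shakkottai, and Srikant [9] observed that a single malicious adviser can cancel the resulting gain. They proposed *blocking*: an agent whose advice performs poorly in phase $j$ is ignored until phase $j^\eta$. Their main theorem [9, Theorem 2] gives regret $O((m+K/n)\log(T)/\Delta)$ against every malicious strategy, where $T$ is the horizon and $\Delta$ is the smallest arm gap.

The proof in [9] takes four lemmas and eight claims, together with [3, Lemma 8]. It splits time into early, intermediate, and late regimes, and cuts the late regime into further windows. It treats permanently assigned arms apart from recommended ones. Finally, it tunes a regime boundary in two ways to obtain the two terms of a minimum. We show that one split of time is enough, with nothing to tune.

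### 1.1 Our contributions

**Ranking by last pull:** Once the best arm has spread, an arm $k$ last pulled at time $t$ costs at most $1+4\alpha\log(t)/\Delta_k$. If many other arms are pulled after $t$, then some malicious agent must have outlasted several blocks between $t$ and $T$, so $\log t$ is a small fraction of $\log T$. This count (Lemma 4) replaces Lemmas 2–4 of [9] and the case analysis that combines them.

**One concentration estimate:** Reward noise enters the upper bound through a single union bound. After the last failure of a confidence interval, one deterministic inequality (Lemma 1) both identifies the best arm and bounds the regret. The only outside results we use are textbook ones, such as Hoeffding's inequality.

**Full strength:** We recover [9, Theorem 2] with its explicit constant. The factor $(2\eta-1)/(\eta-1)$ improves to $\eta/(\eta-1)$, and the additive term $SnK^2$ improves to $nK$. We also give a short, independent proof of the companion lower bound [9, Theorem 1].

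### 1.2 Related work

The algorithm without blocking is due to Chawla, Sankararaman, Ganesh, and Shakkottai [3]. So is the plan of waiting first for recommendations to stabilize and then for the best arm to spread. We keep two ideas from [9]: an honest holder of the best arm is eventually unblocked and contacted, and bad recommendations from one agent are far apart. Claim 2 of [9] applies the second idea, with the pigeonhole principle, within fixed windows. We apply it from each arm's last pull to the horizon, which is what removes the regimes.

Lemma 1 is the usual UCB inequality [1], and evaluating it at an arm's last pull is a standard device (see, e.g., [8]). The analysis of UCB's most played arm goes back to [2]. For cooperative agents, Newton, Ganesh, and Reeve [6] use a random time after which the best arm's index stays high; our phase $\sigma$ plays a similar role. Our lower bound adapts the argument behind single-agent strong laws for UCB (see [4]).

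The sequel [10] handles general graphs, with a different blocking rule and a more involved spreading analysis. We know of no earlier simplification of the proof in [9].

### 1.3 Organization

Sections 2 and 3 give the model and the algorithm. Section 4 treats the lower bound. Section 5, which can be read without it, states and proves the main theorem. Section 6 concludes, and Appendix A compares our additive constant with the original one.

## 2 Preliminaries

There are $K$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and rewards in $[0,1]$, which includes the Bernoulli case of [9]. Write $\Delta_k=\mu_1-\mu_k$, and set $\Delta_k=1$ for $k>K$. Agents $1,\dots,n$ are honest and agents $n+1,\dots,n+m$ are malicious, where $n,m\ge1$. Any two agents can communicate.

For each honest agent $i$ and arm $k$, fix an i.i.d. sequence of rewards with mean $\mu_k$, which successive pulls reveal in order. Let $\bar X^{(i)}_{k,s}$ be the average of its first $s$ terms. Hoeffding's inequality [5] states that
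$$\mathbb P\big(|\bar X^{(i)}_{k,s}-\mu_k|>\varepsilon\big)\le 2e^{-2s\varepsilon^2}\qquad(\varepsilon\ge0).$$
Let $T_k^{(i)}(t)$ count the pulls of arm $k$ by agent $i$ through time $t$. The regret of $i$ is
$$R_T^{(i)}=\sum_{k=2}^K\Delta_kT_k^{(i)}(T).$$

## 3 General algorithm

We recall the algorithm of [9], with parameters $\alpha>0$ and $\beta>1$.

**Initialization:** Let $A_j=\lceil j^\beta\rceil$. *Phase* $j$ consists of the times in $(A_{j-1},A_j]$, and *epoch* $j$ is the communication step after the pull at time $A_j$. Honest agent $i$ has a fixed *sticky set* $\hat S^{(i)}$ of $S\le K-2$ arms. Its *active set* $S_j^{(i)}$ in phase $j$ consists of these arms and two others, initially arbitrary.

**Pulling active arms:** At time $t$, agent $i$ pulls an active arm $k$ with the largest index
$$\bar X^{(i)}_{k,s}+\sqrt{\alpha\log(t)/s},\qquad s=T_k^{(i)}(t-1).$$
The index is $+\infty$ if $s=0$. Let $B_j^{(i)}$ be the arm that $i$ plays most in phase $j$. All ties are broken arbitrarily.

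**Arm recommendations:** At epoch $j$, agent $i$ first updates its blocklist. It then contacts an agent $H_j^{(i)}$ who, conditionally on the past, is uniform among the other agents that $i$ is not blocking. It receives an arm $Q_j^{(i)}$. An honest contact $i'$ sends $B_j^{(i')}$. A malicious contact sends any arm, subject only to measurability.

**Updating active arms:** If $Q_j^{(i)}$ is already active, the active set stays the same. Otherwise $Q_j^{(i)}$ replaces whichever non-sticky arm was played less in phase $j$. If everyone is blocked, a case that [9] leaves unspecified, no contact is made and the active set stays the same.

## 4 Existing algorithm and lower bound

The algorithm of [3] never blocks. The next result shows that one malicious agent then forces logarithmic exploration of every arm.

**Theorem 1.** *Suppose that no blocking occurs, $m=1$, and each malicious recommendation is a fresh uniform sample from $\{1,\dots,K\}$. Then for each honest $i$, almost surely,*
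$$\liminf_{T\to\infty}\frac{R_T^{(i)}}{\log T}\ge\alpha\sum_{k=2}^K\frac1{\Delta_k}.$$

**Remark 1.** Theorem 1 of [9] assumes $\alpha>1$ and has the smaller factor $\alpha(1-1/\sqrt\alpha)^2$. Its statement in probability follows directly from the above, and its statement in expectation follows by Fatou's lemma.

*Proof.* A given arm goes unrecommended to $i$ throughout epochs $J,\dots,2J-1$ with probability at most $(1-1/(nK))^J$. By Borel–Cantelli, almost surely, for all large $J$ each arm is active in some phase in $(J,2J]$. Fix such an outcome on which also $\bar X_{k,s}^{(i)}\to\mu_k$ for all $k$.

We may assume that the limit inferior is finite, and let $T\to\infty$ along a sequence attaining it. Then only $O(\log T)$ pulls through time $T$ are suboptimal. Take the largest $J$ with $A_{2J}\le T$, an arm $k\ge2$, and a phase in $(J,2J]$ in which $k$ is active. This phase has length $\Theta(T^{1-1/\beta})$, so arm 1 is pulled in it at some time $t=\Theta(T)$. Arm 1 has $t-O(\log T)$ samples at that time, so its index is $\mu_1+o(1)$. Hence $s=T_k^{(i)}(t-1)$ satisfies
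$$\bar X^{(i)}_{k,s}+\sqrt{\alpha\log(t)/s}\le\mu_1+o(1).$$
This forces $s\to\infty$. Thus $\bar X^{(i)}_{k,s}\to\mu_k$, and $s\ge(\alpha-o(1))\log(T)/\Delta_k^2$. Multiply by $\Delta_k$ and sum over $k$. ∎

## 5 Blocking algorithm and upper bound

The blocking rule of [9] has a parameter $\eta>1$:

> At epoch $j+1$, if $i$ received a recommendation $Q_j^{(i)}\ne B_{j+1}^{(i)}$, then $i$ blocks $H_j^{(i)}$ for epochs $j+1,\dots,\lceil(j+1)^\eta\rceil$.

To state the bound, define the weights
$$w_k=\min\big\{1,\ \eta^{\,1-\lceil(k-S-2)/m\rceil}\big\},\qquad k\ge2.$$
Thus $w_2=\dots=w_{S+m+2}=1$, the next $m$ weights equal $\eta^{-1}$, the next $m$ equal $\eta^{-2}$, and so on.

**Theorem 2.** *Let $\beta,\eta>1$ and $\alpha>1+\eta/2$. Suppose the honest agents use the blocking rule above and $1\in\bigcup_{i=1}^n\hat S^{(i)}$. Then for all malicious strategies, every honest $i$, and every $T\in\mathbb N$,*
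$$\mathbb ER_T^{(i)}\le4\alpha\log(T)\sum_{k=2}^K\frac{w_k}{\Delta_k}+C.\tag{1}$$
*The constant $C$ is given in (6). With implied constants depending only on $\alpha,\beta,\eta$, it satisfies*
$$C=O\Big((S/\Delta_2^2)^{2\beta\eta/(\beta-1)}+nK+((m+n)\log n)^\beta\Big).$$
*In particular, if $\alpha>\frac{3+(1+\beta\eta)/\beta}{2}$, then*
$$\mathbb ER_T^{(i)}\le4\alpha\min\left\{\frac{2\eta-1}{\eta-1}\sum_{k=2}^{m+3}\frac1{\Delta_k}+\sum_{k=m+4}^{S+m+4}\frac1{\Delta_k},\ \sum_{k=2}^K\frac1{\Delta_k}\right\}\log T+C^\star,\tag{2}$$
*where $C^\star$ is the constant of [9], reproduced in Appendix A.*

**Remark 2.** Inequality (2) is exactly [9, Theorem 2]. The two terms of its minimum are two estimates of the one sum in (1).

**Remark 3.** The proof uses two random phases. After phase $\sigma$, an agent who holds the best arm keeps it and recommends it. After phase $\tau$, every honest agent holds it. We bound the regret through phase $\tau$ by the elapsed time, and the later regret by ranking the arms.

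### 5.1 Reliable times

Call time $t$ *reliable* if
$$|\bar X_{k,s}^{(i)}-\mu_k|\le\sqrt{\alpha\log(t)/s}\quad\text{for all honest } i,\text{ all arms } k,\text{ and all } 1\le s\le t.$$
This property depends only on the reward sequences. By Hoeffding's inequality and a union bound,
$$\mathbb P(t\text{ is unreliable})\le2nKt^{1-2\alpha}.\tag{3}$$

**Lemma 1.** *If honest agent $i$ pulls arm $k\ge2$ at a reliable time $t$ while arm 1 is active, then $T_k^{(i)}(t)\le1+4\alpha\log(t)/\Delta_k^2$.*

*Proof.* Let $s=T_k^{(i)}(t)-1$; we may assume $s\ge1$. The index of arm 1 is at least $\mu_1$, and that of arm $k$ is at most $\mu_k+2\sqrt{\alpha\log(t)/s}$. Since $k$ was pulled, $\Delta_k\le2\sqrt{\alpha\log(t)/s}$. ∎

Set
$$D=\frac{10\alpha(S+2)}{(\beta-1)\Delta_2^2},\qquad j_0=\max\big\{5,\lceil D^{2/(\beta-1)}\rceil\big\}.$$
Let $\sigma$ be the least integer $j\ge j_0$ such that all times after $A_j$ are reliable. It is almost surely finite because (3) is summable.

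**Lemma 2.** *If $j>\sigma$ and $1\in S_j^{(i)}$, then $1\in S_{j'}^{(i)}$ and $B_{j'}^{(i)}=1$ for all $j'\ge j$.*

*Proof.* Put $u=j-1\ge j_0$. Since $A_j\le(u+2)^\beta\le u^{2\beta}$, Lemma 1 shows that each suboptimal arm is pulled at most $N=1+8\alpha\beta\log(u)/\Delta_2^2$ times in phase $j$.

The number $u^{(\beta-1)/2}$ is at least $D$. It is also at least $(\beta-1)\log u$, because $\sqrt y\ge\log y$. Multiplying these two bounds gives
$$A_j-A_{j-1}\ge\beta u^{\beta-1}-1\ge\frac{10\alpha\beta(S+2)\log u}{\Delta_2^2}-1>(S+2)N.$$
Only $S+1$ suboptimal arms are active, so arm 1 is pulled more than $N$ times. It is therefore the unique most played arm, and it stays active in phase $j+1$. Induction completes the proof. ∎

Let $\tau$ be the least $j\ge\sigma$ such that $1\in S_{j+1}^{(i)}$ for every honest $i$, with $\tau=\infty$ if there is none. By Lemma 2,
$$1\in S_j^{(i)}\quad\text{and}\quad B_j^{(i)}=1\qquad\text{for all honest } i \text{ and all } j>\tau.\tag{4}$$

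### 5.2 Early regret

Write $\delta=2\alpha-2-\eta$, which is positive by assumption.

**Lemma 3 (Early).** *With the last term omitted when $n=1$,*
$$\mathbb E(\tau/2)^\beta\le C_0:=(j_0+1)^{\beta\eta}+\frac{2(7/5)^{\beta\eta}nK}{5^{\beta\delta}\,\delta}+\Big(2+(n+m)\big(\beta+\log(n-1)\big)\Big)^\beta.$$

*Proof.* **Waiting for reliability:** If $\sigma>j_0$, then $\sigma\ge6$ and phase $\sigma$ contains an unreliable time $t$. This time satisfies $t>A_5$ and $t>(\sigma-1)^\beta\ge(5(\sigma+1)/7)^\beta$. Hence (3) gives
$$\mathbb E(\sigma+1)^{\beta\eta}\le(j_0+1)^{\beta\eta}+(7/5)^{\beta\eta}\sum_{t>A_5}t^\eta\cdot2nKt^{1-2\alpha}.$$
Since $\sum_{t>A_5}t^{-1-\delta}\le5^{-\beta\delta}/\delta$, this is at most the first two terms of $C_0$. If $n=1$, then $\tau=\sigma$ and we are done.

**Waiting for a contact:** Let $n\ge2$, and fix an honest $i^*$ with $1\in\hat S^{(i^*)}$. By Lemma 2, $i^*$ recommends arm 1 at every epoch after $\sigma$, and any honest recipient keeps it.

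Suppose $(\sigma+1)^\eta\le x$ and $\tau>2x$. Then some honest $i\ne i^*$ does not contact $i^*$ at any epoch in $(\sigma,2x]$. Any block caused by an earlier contact ends by epoch $\lceil(\sigma+1)^\eta\rceil<x+1$. So at every epoch in $(x+1,2x]$, agent $i$ is not blocking $i^*$ and yet fails to draw it.

There are at least $x-2$ epochs in this deterministic interval. At each of them, conditionally on the past, the probability that $i^*$ is unblocked but not drawn is at most $1-1/(n+m)$. A union bound over $i$ gives, for all $x>0$,
$$\mathbb P(\tau/2>x)\le\mathbb P\big((\sigma+1)^\eta>x\big)+\min\big\{1,(n-1)e^{-(x-2)/(n+m)}\big\}.$$
The minimum equals $\mathbb P(Y>x)$, where $Y=2+(n+m)(\log(n-1)+Z)$ and $Z$ is exponential with mean 1. Integrating against $\beta x^{\beta-1}\,dx$ yields
$$\mathbb E(\tau/2)^\beta\le\mathbb E(\sigma+1)^{\beta\eta}+\mathbb EY^\beta.$$
Since $\mathbb EZ^\beta=\Gamma(\beta+1)\le\beta^\beta$, Minkowski's inequality bounds $\mathbb EY^\beta$ by the last term of $C_0$. ∎

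### 5.3 Late regret

The remaining argument is deterministic.

**Lemma 4 (Late).** *Whenever $\tau<\infty$, for every honest $i$ and every $T$,*
$$R_T^{(i)}\le\tau^\beta+K+4\alpha\log(T)\sum_{k=2}^K\frac{w_k}{\Delta_k}.$$

*Proof.* **Spacing:** Suppose $i$ is recommended a suboptimal arm at an epoch $j>\tau$. By (4), the sender is malicious and is blocked at epoch $j+1$. Any later contact with this sender occurs at an epoch $j'>(j+1)^\eta$, and so at a time
$$A_{j'}>(j+1)^{\beta\eta}\ge A_j^\eta.\tag{5}$$

**Ranking:** List the suboptimal arms that $i$ pulls during $(A_\tau,T]$ as $k_2,\dots,k_p$, ordered so that their last pulls in this interval occur at times $t_2>\dots>t_p$. The list may be empty. We claim that
$$\log t_r\le w_r\log T.$$
This is clear for $r\le S+2$, so let $r>S+2$. The $r-1$ arms $k_2,\dots,k_r$ are all pulled during $[t_r,T]$, but only $S+1$ suboptimal arms are active at time $t_r$. Hence at least $r-S-2$ suboptimal arms are recommended to $i$ during $[t_r,T]$. One of the $m$ malicious agents makes at least $l=\lceil(r-S-2)/m\rceil$ of these recommendations. By (5), $T\ge t_r^{\eta^{l-1}}$, which is the claim.

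**Summing:** Apply Lemma 1 to arm $k_r$ at time $t_r$. This gives
$$R_T^{(i)}\le A_\tau+\sum_{r=2}^p\Delta_{k_r}T_{k_r}^{(i)}(t_r)\le A_\tau+K-1+4\alpha\log(T)\sum_{r=2}^p\frac{w_r}{\Delta_{k_r}}.$$
Both $w_k$ and $1/\Delta_k$ are nonincreasing in $k$, and the arms $k_r$ are distinct. By the rearrangement inequality, the last sum is at most $\sum_{k=2}^Kw_k/\Delta_k$. Finally, $A_\tau\le\tau^\beta+1$. ∎

### 5.4 Finishing the proof

Lemmas 3 and 4 give (1) with
$$C=K+2^\beta C_0,\tag{6}$$
which has the stated order.

For (2), note that its condition on $\alpha$ implies $\alpha>1+\eta/2$. Since $w_k\le1$, the sum in (1) is at most the second term of the minimum. Next, for each $l\ge1$ at most $m$ arms have weight $\eta^{-l}$, and $\sum_{l\ge1}\eta^{-l}=1/(\eta-1)$. Therefore
$$\sum_{k=2}^K\frac{w_k}{\Delta_k}\le\sum_{k=2}^{S+m+2}\frac1{\Delta_k}+\frac1{\eta-1}\sum_{k=2}^{m+1}\frac1{\Delta_k}=\frac\eta{\eta-1}\sum_{k=2}^{m+1}\frac1{\Delta_k}+\sum_{k=m+2}^{S+m+2}\frac1{\Delta_k},$$
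which is at most the first term of the minimum. Appendix A checks that $C\le C^\star$. ∎

## 6 Conclusion

The regret guarantee for blocking follows from a moment bound on the time at which the best arm spreads, and from a count of the arms that can be pulled after a given time. The count uses only reliability, property (4), and the spacing (5). The complete graph is needed only in Lemma 3.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

[2] S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412, 2011.

[3] R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*, 2020. arXiv:2001.05452.

[4] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

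[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[6] C. Newton, A. Ganesh, and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427, 2021.

[7] A. Sankararaman, A. Ganesh, and S. Shakkottai. Social learning in multi agent multi armed bandits. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3), 2019.

[8] D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

[9] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. *MobiHoc*, 2021. arXiv:2007.03812.

[10] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent bandits over undirected graphs. *Proc. ACM Meas. Anal. Comput. Syst.* 6(3), 2022. arXiv:2203.00076.

## Appendix A: Comparison of the additive constants

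This appendix is needed only to match the exact expression for $C^\star$, rather than its order. Put
$$z=\beta(2\alpha-3)-1,\qquad\lambda=\max\{\log n,2(\beta-1)\},\qquad M=\max\{6(m+n)\lambda,\ 3(6^\eta+2)\}.$$
The condition on $\alpha$ in (2) says that $z>\beta\eta$, or equivalently $\beta\delta>\beta+1$. The constant of [9] is
$$C^\star=C_1+C_2+\frac{10\beta}{\beta-1}M^\beta+\frac{4K(\alpha-1)}{2\alpha-3}+\frac{8\alpha\beta\big(K+(m+2)\log_\eta(K/\Delta_2)\big)}{\Delta_2},$$
where
$$C_1=2^{1+\beta\eta}\big(4+(2.6D)^{2/(\beta-1)}\big)^{\beta\eta},\qquad C_2=\frac{2^{z+2}\,n\binom K2(S+1)}{(2\alpha-3)\,z\,(z/\eta-\beta)}.$$
We bound the four terms of $C=K+2^\beta C_0$ in order.

1. The first term satisfies $K\le4K(\alpha-1)/(2\alpha-3)$.

2. Since $j_0+1\le\max\{6,\,2+D^{2/(\beta-1)}\}$, the second term satisfies $2^\beta(j_0+1)^{\beta\eta}\le M^\beta+C_1$.

3. Since $\beta\delta>\beta+1$, the third term is at most $(2/5)^{\beta+1}(7/5)^{\beta\eta}nK\le0.16\,(7/5)^znK$. The denominator of $C_2$ is at most $(z+1)z(z-1)\le z^3$. Also $\binom K2(S+1)\ge2K$, because $S\ge1$ and $K\ge3$. The inequality $e^v\ge ev$ gives $(10/7)^{z/3}\ge0.3z$. Hence
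$$C_2\ge8nK\,2^z/z^3\ge0.216\,(7/5)^znK,$$
so the third term is at most $C_2$.

4. For $n\ge2$, the inequality $e(n-1)\le n^2$ gives $\beta+\log(n-1)\le\beta-1+2\log n\le5\lambda/2$. Since $M\ge24$, the fourth term is at most
$$\big(4+5(n+m)\lambda\big)^\beta\le(M/6+5M/6)^\beta=M^\beta.$$

Adding these bounds and using $2\le10\beta/(\beta-1)$ gives $C\le C^\star$. ∎
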